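\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\eps}{\varepsilon}
\title{\sc Smallest Grids for the Initial Values of the Parameters of a Two-Dimensional Chirp Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Iterative estimators for the 2-D chirp model are started from the maximiser of a periodogram-type function on a grid of about $M^3N^3$ points. We ask how many points are needed. The answer is of order $M^3N^3/(\log M\log N)^2$, and it is governed by the prime numbers. For equally spaced grids we find the exact constant: with $\theta M^3N^3/(18\log M\log N)^2$ points per cube of side $\pi$, the largest proportion of parameters that can be located tends to $\min\{\theta,1\}$. Grids whose numbers of divisions are primes or powers of two still need order $M^3N^3$ points. We also construct a grid of the optimal order which works for all but finitely many parameters, and prove that no set of points of smaller order does so, however it is arranged. The construction extends to the multiple component model. All the results allow stationary errors.
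\end{abstract}

\section{Introduction}
Consider observations from the two-dimensional (2-D) chirp model
\begin{equation}\label{model}
\begin{split}
y(m,n)={}&A^0\cos(\alpha^0m+\beta^0m^2+\gamma^0n+\delta^0n^2)\\
&+B^0\sin(\alpha^0m+\beta^0m^2+\gamma^0n+\delta^0n^2)+X(m,n),
\end{split}
\end{equation}
where $1\le m\le M$ and $1\le n\le N$. The errors $X(m,n)$ are stationary. The main unknown is the vector $\vt^0=(\alpha^0,\beta^0,\gamma^0,\delta^0)\in(0,\pi)^4$ of frequencies and frequency rates.

Grover, Kundu and Mitra \cite{GKM} define its approximate least squares estimator as the maximiser of
\begin{equation}\label{per}
I(\vt)=\frac{2}{MN}\bigg|\sum_{m=1}^M\sum_{n=1}^Ny(m,n)e^{-i(\alpha m+\beta m^2+\gamma n+\delta n^2)}\bigg|^2 .
\end{equation}
This estimator, like the least squares estimator, is computed by iteration. By analogy with the Fourier frequencies, they suggest starting from the maximiser of $I$ among the points
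\begin{equation}\label{fourier}
\Big(\frac{\pi k_1}{M},\frac{\pi k_2}{M^2},\frac{\pi k_3}{N},\frac{\pi k_4}{N^2}\Big),\qquad k_1,\dots,k_4\in\Z,
\end{equation}
of which about $M^3N^3$ lie in $(0,\pi)^4$. They do not analyse this step. Our question is: \emph{how small can a grid be, if the maximiser of $I$ on it is to lie near $\vt^0$?}

Search grids are usually chosen so that only a bounded factor of the peak is lost between neighbouring points. See Owen \cite{Owen} and Prix \cite{Prix} for the general covering problem, Chassande-Mottin and Pai \cite{CP} for chirplets, and Wei et al.\ \cite{Wei} for a recent study of the one-dimensional chirp. For (\ref{per}) this rule gives the order $M^3N^3$. In later work, Grover, Kundu and Mitra \cite{GKM2} replace $I$ by separate criteria for rows and columns, with the same number of points in each direction. That is a different question from ours, since we keep $I$ and vary the grid. The closest work known to us is that of Xia \cite{Xia}. He showed that the sidelobes of the discrete chirp-Fourier transform depend on the arithmetic of its length, and that prime lengths are best when the signal lies on the grid.

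We find that a bounded loss is not necessary, and that for signals off the grid the numbers of divisions should have many prime factors. The critical size is
\begin{equation}\label{crit}
\nu^*=\frac{M^3N^3}{(18\log M\log N)^2}.
\end{equation}
It is the exact threshold for equally spaced grids and typical parameters (Theorem~\ref{t1}), and it is out of reach of prime or dyadic grids (Theorem~\ref{t2}). Any set of at most $c\nu^*$ points, with $c$ small, fails for some parameters even without noise (Theorem~\ref{t3}). A suitable grid of $O(\nu^*)$ points succeeds for all but finitely many parameters (Theorem~\ref{t4}). The last theorem also proves that the grid (\ref{fourier}) works.

Section~2 contains the assumptions and three preliminary lemmas. The grids are constructed in Section~3. Sections~4 and~5 give the results for one component and for several, and Section~6 concludes. The longer proofs are in the appendices.

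\section{Model Assumptions, Notations and Preliminary Results}
\underline{\textbf{Assumption 1.}} As in \cite{GKM}, $X(m,n)=\sum_{j,k\in\Z}\psi(j,k)\zeta(m-j,n-k)$, where the $\psi(j,k)$ are real, $\sum|\psi(j,k)|<\infty$, and the $\zeta(m,n)$ are i.i.d.\ with mean zero and finite fourth moment.

\medskip\noindent
\underline{\textbf{Assumption 2.}} The amplitudes are fixed and $(A^0,B^0)\ne(0,0)$.

\medskip
Limits are taken as $\min\{M,N\}\to\infty$, and $C$ denotes an absolute constant that may change from line to line. We measure parameters in units of $\pi$ and write $\vt^0=\pi x$, where $x=(x',x'')\in\R^2\times\R^2$. Since $m+m^2$ is even, $x'$ and $x''$ matter only as points of the torus
\[
\T=\R^2/\Gamma,\qquad \Gamma=\{(s,t)\in\Z^2:s+t\text{ is even}\}.
\]
Also $I(-\vt)=I(\vt)$, so a maximiser can determine $x$ only up to sign. We write $\|\cdot\|$ for the maximum norm and $\|z\|_M=\max\{M|z_1|,M^2|z_2|\}$. On a torus, both are minimised over representatives.

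Put
\[
\rho_M(z)=\frac1M\sum_{m=1}^Me^{i\pi(z_1m+z_2m^2)},\qquad
\Phi(u,v)=\int_0^1e^{i\pi(ut+vt^2)}\,dt,
\]
and $\rho(z',z'')=\rho_M(z')\rho_N(z'')$. With $\kappa=(A^0-iB^0)/2$, we have $I(\pi g)=2MN|Z(g)|^2$, where
\begin{equation}\label{Z}
Z(g)=S_x(g)+W(g),\qquad S_x(g)=\kappa\rho(x-g)+\bar\kappa\rho(-x-g).
\end{equation}
Here $W(g)$ is $(MN)^{-1}$ times the sum in (\ref{per}) at $\vt=\pi g$, with $X$ in place of $y$.

A \emph{peak of order $q$} is a point $r=(s/q,t/q)$, where $q\ge1$, $s$ and $t$ are integers, $\gcd(t,q)=1$ and $s\equiv tq\pmod2$. The peaks of order $q$ form a symmetric $\Gamma$-periodic set with at most $q^2$ points in $\T$. Those of order $1$ are the points of $\Gamma$. The first lemma says that $\rho_M$ has a copy of its main lobe, reduced by the factor $q^{-1/2}$, at each peak. It is a form of the classical approximation of quadratic exponential sums; see \cite{FJK}.

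\begin{lemma}\label{l1}
\begin{enumerate}[label=(\alph*)]
\item Every $w\in\R^2$ can be written as $w=r+z$, where $r$ is a peak of order $q\le4M$, $|z_1|\le1/q$ and $|z_2|\le1/(4qM)$.
\item Uniformly over all such $r$ and $z$,
\[
|\rho_M(r+z)|=q^{-1/2}|\Phi(Mz_1,M^2z_2)|+O(M^{-1/2}\log M).
\]
\item For large $M$, if $|\rho_M(w)|^2\ge1/Y$ with $1\le Y\le M^{1/2}$, then $q\le CY$ and $\|z\|_M\le CY$ in (a).
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l2}
Let $\Delta=\{(u,v):0<|v|<1,\ 0<-u/(2v)<1\}$, a pair of triangles of total area $2$. Let $\Sigma=[-2,-1]\times[2,3]$.
\begin{enumerate}[label=(\alph*)]
\item $|\Phi(w)|^2\le\min\{1,C_0/\|w\|\}$ for an absolute constant $C_0$.
\item As $\lambda\to\infty$, the symmetric difference of $\{|\Phi|^2\ge1/\lambda\}$ and $\lambda\Delta$ has area $o(\lambda^2)$.
\item For large $\lambda$, $|\Phi|^2\ge1/(4\lambda)$ on $\lambda\Sigma$.
\end{enumerate}
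\end{lemma}

\begin{lemma}\label{l3}
Under Assumption 1, almost surely, for all but finitely many $(M,N)$,
\begin{equation}\label{noise}
\sup_g|W(g)|\le(MN)^{-1/5}.
\end{equation}
\end{lemma}
\begin{proof}[Proofs of Lemmas \ref{l1}--\ref{l3}]
See Appendix A.
\end{proof}
The errors enter our arguments only through (\ref{noise}).

\section{Method to Obtain the Grids}
A \emph{grid} is any non-empty finite set $G\subset\T^2$ chosen before the data are seen. It is \emph{regular} if it consists of all the points $(k_1/K_1,\dots,k_4/K_4)$, $k_j\in\Z$, for some positive integers $K_1,\dots,K_4$. The \emph{size} of a regular grid is $\nu=K_1K_2K_3K_4$. This is the number of points of $\pi G$ in $[0,\pi)^4$; the whole torus contains $4\nu$ points.

A regular grid is a product $G'\times G''$. For its first factor we write
\[
L=\log M,\quad a=\frac M{K_1},\quad b=\frac{M^2}{K_2},\quad D=\max\{a,b\},\quad
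\mu_M(x')=\max_{g\in G'}|\rho_M(x'-g)|.
\]
We define $\mu_N(x'')$ in the same way and put $\mu(x)=\mu_M(x')\mu_N(x'')$.

\begin{lemma}\label{l4}
\begin{enumerate}[label=(\alph*)]
\item If $D\le\lambda\le M^{0.3}$ and $\lambda$ is large, then $\mu_M(x')^2\ge1/(5\lambda)$ for every $x'$.
\item Let $g\in G'$ and write $x'-g=r+z$ as in Lemma \ref{l1}. If $q$ divides both $K_1$ and $K_2$, then
$|\rho_M(x'-g)|\le q^{-1/2}\mu_M(x')+O(M^{-1/2}\log M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every translate of $a\Z\times b\Z$ meets $\lambda\Sigma$, so (a) follows from Lemmas \ref{l1}(b) and \ref{l2}(c). In (b), $g+r\in G'$, and hence $|\rho_M(z)|\le\mu_M(x')$. Now apply Lemma \ref{l1}(b) to $r+z$ and to $0+z$.
\end{proof}

Part (b) is the idea behind the construction. A coarse grid may miss the top of the main lobe and hit the top of a sidelobe. But if $q$ divides $K_1$ and $K_2$, the grid samples each sidelobe of order $q$ at exactly the same offsets as the main lobe, and that sidelobe cannot win. We use two grids of this kind.

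\medskip\noindent
\textit{Grid I.} Fix $0<\eps<1/10$ and $0<\theta\le1$.

\noindent\textit{Step 1:} Let $\Lambda$ be the least common multiple of the integers up to $3L$ that have no prime factor above $\eps L$. Let $\Pi_1$ and $\Pi_2$ be the products of the primes in $(\eps L,(1-\eps)L]$ and in $((1-\eps)L,(3-3\eps)L]$.

\noindent\textit{Step 2:} Let $K_2$ be the largest multiple of $\Lambda\Pi_2$ not exceeding $M^2/(3L)$. Let $K_1$ be the largest multiple of $\Lambda\Pi_1$ not exceeding $\theta K_2/(2M)$.

\noindent\textit{Step 3:} Obtain $K_3$ and $K_4$ in the same way, with $N$ for $M$ and $1$ for $\theta$.

\medskip
By the prime number theorem, $\Lambda\Pi_1=M^{1-\eps+o(1)}$ and $\Lambda\Pi_2=M^{2-\eps+o(1)}$. Therefore
\begin{equation}\label{mesh}
b\ge3L,\qquad a\ge2b,\qquad b\sim3L,\qquad a\sim6L/\theta,\qquad \nu\le\theta\nu^*.
\end{equation}

\noindent
\textit{Grid II.} Fix $\eps>0$. For $j=1,2$, let $K_j$ be the least integer that is at least $M^j/(\eps L)$ and is divisible by every positive integer up to $L/2$. Define $K_3$ and $K_4$ from $N$ in the same way. The least common multiple involved is $M^{1/2+o(1)}$, so $D\le\eps L$ and $\nu\sim324\,\eps^{-4}\nu^*$.

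\section{Asymptotic Properties of the Grid Maximisers}
We say that $G$ \emph{locates} $\vt^0=\pi x$ if every maximiser $g$ of $I(\pi\,\cdot)$ on $G$ satisfies, after a change of sign if necessary,
\begin{equation}\label{loc}
\|g'-x'\|_M\le M^{1/4},\qquad\|g''-x''\|_N\le N^{1/4}.
\end{equation}
This tolerance is generous: our positive results hold with $O(\log M)$ and $O(\log N)$ on the right. For the given amplitudes and errors, let $P(G)$ be the proportion, in Lebesgue measure, of the $\vt^0\in(0,\pi)^4$ that $G$ locates.

\begin{theorem}\label{t1}
Under Assumptions 1 and 2, for every $\theta>0$,
\[
\max\{P(G):G\text{ is regular and }\nu\le\theta\nu^*\}\xrightarrow{a.s.}\min\{\theta,1\}.
\]
For $\theta\le1$, Grid I satisfies $\liminf P(G)\ge\theta(1-4\eps/3)^4$ almost surely.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The constant in (\ref{crit}) arises as $18=2\cdot3^2$ in each direction. A number $K_1K_2\le M^3$ can be divisible by all the primes up to about $3\log M$, and no further. The main lobe must therefore be sampled where $|\Phi|^2$ exceeds about $1/(3\log M)$. This region is close to $(3\log M)\Delta$, which has area $2(3\log M)^2$ and tiles the plane under a rectangular lattice.

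The next theorem shows that the saving is lost if, for instance, the $K_j$ are primes or powers of two.

\begin{theorem}\label{t2}
Under Assumptions 1 and 2, consider regular grids for which $\nu$ has a bounded number of distinct prime factors. If $\nu=o(M^3N^3)$, then $P(G)\xrightarrow{a.s.}0$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

We now allow arbitrary sets of points, and ask for much less accuracy than (\ref{loc}).

\begin{theorem}\label{t3}
Let Assumptions 1 and 2 hold, and let $\min\{M,N\}\ge(\log MN)^5$.
\begin{enumerate}[label=(\alph*)]
\item For every non-empty open $\Omega\subset(0,1)^4$ there is $c>0$ with the following property. If $M,N$ are large and $G$ is any grid with at most $c\nu^*$ points, then for a non-empty, non-random open set of $x\in\Omega$, whenever (\ref{noise}) holds, every maximiser $g$ on $G$ satisfies
\begin{equation}\label{fail}
\min\{\|g-x\|,\|g+x\|\}>(\log MN)^{-3}.
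\end{equation}
\item For any sequence of grids with $o(\nu^*)$ points, there is a dense $G_\delta$ set of $\vt^0\in(0,\pi)^4$ for which, almost surely, (\ref{fail}) occurs infinitely often.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

This is not a covering bound, since $O((\log MN)^{12})$ points cover the torus to the accuracy in (\ref{fail}). For a noiseless complex sinusoid, a grid of the covering order is in fact enough. The kernel is then $|\sin(\pi Mz/2)/\sin(\pi z/2)|$, and its numerator is at least $2^{-1/2}$ at one of any two points $1/M$ apart. So such pairs, placed at intervals $h\ge1/M$, give accuracy $O(h)$. For a chirp, each grid point forces further grid points near its translates by peaks, and these spread over the parameter space.

\section{Multiple Component 2-D Chirp Model}
Now let the signal be a sum of $p$ components of the form in (\ref{model}), with non-linear parameters $\pi x^{(1)},\dots,\pi x^{(p)}\in(0,\pi)^4$. Assumption 2 is made for each component. The case $p=1$ is included.

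\begin{theorem}\label{t4}
For each $p\ge1$ there are $\eps>0$ and a finite set $F_p\subset\T^2$ of rational points with the following property. Suppose that Assumptions 1 and 2 hold, that $2x^{(k)}\notin F_p$ for all $k$, and that $x^{(j)}\pm x^{(k)}\notin F_p$ for $j\ne k$. Let $G$ be Grid II or the grid (\ref{fourier}). Then almost surely, for all large $\min\{M,N\}$, every maximiser $g$ on $G$ satisfies
\[
\|g'-w'\|_M\le\log M,\qquad\|g''-w''\|_N\le\log N
\]
for some $w\in\{\pm x^{(1)},\dots,\pm x^{(p)}\}$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

The component found need not be the strongest one. Since $g$ or $-g$ is close to an interior point of $(0,1)^4$, the conclusion also holds if the search is restricted to $\vt\in(0,\pi)^4$, as in \cite{GKM}. The same is true of the statement about Grid I.

\begin{corollary}
Let $p=1$. If $\min\{M,N\}\ge(\log MN)^5$, then $\nu^*$ is the smallest order of a sequence of grids which, for all but finitely many $\vt^0$, almost surely locates $\vt^0$ from some point on. Moreover, for all but finitely many $\vt^0$, almost surely for large $M,N$, the initial value proposed in \cite{GKM} can be computed exactly, up to sign, from $O(\nu^*)$ values of $I$.
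\end{corollary}
\begin{proof}
The first statement follows from Theorems \ref{t3}(b) and \ref{t4}, because (\ref{fail}) contradicts (\ref{loc}). For the second, maximise over Grid II. Then search the $O((\log M\log N)^2)$ points of (\ref{fourier}) that lie within $2\log M$ and $2\log N$ of the result, in the norms $\|\cdot\|_M$ and $\|\cdot\|_N$. By Theorem \ref{t4}, applied to both grids, these include every maximiser over (\ref{fourier}) up to sign.
\end{proof}

\section{Conclusion}
The grid needed to start the estimation of a 2-D chirp from its periodogram has order $M^3N^3/(\log M\log N)^2$. This order is set by the sidelobes at rational points, and it does not depend on the noise level. The results are asymptotic, and we make no claim about savings for images of moderate size. The lower bounds concern the maximiser of $I$ on a grid fixed in advance; they do not apply to adaptive searches or to other statistics.

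The exact constant is proved for regular grids extending over a full period. We have not found the best constant in Theorems \ref{t3} and \ref{t4}. We also do not know whether an irregular grid with $o(\nu^*)$ points can locate most parameters while failing on a set of small measure.

\appendix
\section*{Appendix A}
We use three standard estimates \cite[Lemmas 4.2, 4.4 and 4.8]{Tit}. Let $F$ be a real polynomial of degree at most two on an interval. Then $|\int e^{2\pi iF}|$ is at most $C/\min|F'|$ and at most $C/\min|F''|^{1/2}$. If $|F'|\le3/4$, the sum of $e^{2\pi iF}$ over the integers of the interval differs from the integral by $O(1)$.

\medskip\noindent
\textit{Proof of Lemma \ref{l1}:} Dirichlet's theorem gives $t/q$. The admissible fractions $s/q$ are $2/q$ apart. This proves (a).

For (b), the sequence $f(m)=e^{i\pi(sm+tm^2)/q}$ has period $q$, because $s+tq$ is even. Since $f(m+h)\overline{f(m)}=f(h)e^{2\pi ithm/q}$, its periodic autocorrelation vanishes when $q\nmid h$. So its discrete Fourier coefficients $c_j$ all have modulus $q^{-1/2}$, and
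\[
\rho_M(r+z)=\sum_{j\bmod q}c_j\,\rho_M(z_1+2j/q,\,z_2).
\]
Choose representatives $j$, including $0$, with $|z_1+2j/q|\le1$. On $[0,M]$ the phase $F(m)=((z_1+2j/q)m+z_2m^2)/2$ satisfies $|j|/(4q)\le|F'|\le3/4$. Hence $\rho_M(z)=\Phi(Mz_1,M^2z_2)+O(1/M)$, and $\rho_M(z_1+2j/q,z_2)=O(q/(M|j|))$ for $j\ne0$. The total error is $O(M^{-1}q^{1/2}\log2q)$, which proves (b).

In (c) this error is less than $\frac12Y^{-1/2}$. Thus $|\Phi|^2\ge q/(4Y)$, and Lemma \ref{l2}(a) applies. \qed

\medskip\noindent
\textit{Proof of Lemma \ref{l2}:} For (a), use the first derivative estimate when $|u|\ge4|v|$, and the second otherwise.

Let $v\ne0$ and $t_0=-u/(2v)\notin\{0,1\}$. The integral of $e^{i\pi\lambda v(t-t_0)^2}$ over $\R$ has modulus $(\lambda|v|)^{-1/2}$. Its integral over an interval or half-line at positive distance from $t_0$ is $O(1/\lambda)$. Hence, locally uniformly,
\[
\lambda|\Phi(\lambda u,\lambda v)|^2\longrightarrow|v|^{-1}\mathbf 1\{0<t_0<1\}.
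\]
On $\Sigma$ we have $1/6\le t_0\le1/2$ and $v\le3$, which gives (c). The sets $\{w:\lambda|\Phi(\lambda w)|^2\ge1\}$ lie in $\{\|w\|\le C_0\}$, and their indicators converge almost everywhere to that of $\Delta$. Dominated convergence gives (b). \qed

\medskip\noindent
\textit{Proof of Lemma \ref{l3}:} Put $T=MN$, and let $W_\zeta$ be $W$ with $\zeta$ in place of $X$. By Minkowski's inequality and stationarity, the $L^4$ norm of $\sup|W|$ is at most $\sum|\psi(j,k)|$ times that of $\sup|W_\zeta|$.

Take a net of spacing $T^{-3}$ in $\T^2$, with $O(T^{12})$ points. Restricting the supremum to the net changes it by at most $CT^{-2}\sum|\zeta(m,n)|$, which has $L^4$ norm $O(1/T)$. On the net, symmetrise with independent signs and apply Hoeffding's inequality conditionally on $\zeta$. This gives
\[
E\max|W_\zeta|^4\le CT^{-4}(\log T)^2E\Big(\sum\zeta(m,n)^2\Big)^2=O(T^{-2}\log^2T).
\]
By Markov's inequality, (\ref{noise}) fails with probability $O(T^{-6/5}\log^2T)$. This is summable over $(M,N)$, and the Borel--Cantelli lemma applies. \qed

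\section*{Appendix B}
We assume (\ref{noise}) and work along an arbitrary sequence with $\min\{M,N\}\to\infty$. Proportions of $x'$ refer to Lebesgue measure on $(0,1)^2$.

We first separate the two terms of $S_x$. Let
\[
\mathcal M_M=\{w\in\T:|\rho_M(w)|>M^{-1/6}\ \text{or}\ \|w\|_M\le M^{1/4}\}.
\]
Call $x'$ \emph{ordinary} if $2x'\notin\mathcal M_M+\mathcal M_M$, and similarly for $x''$. By Lemma \ref{l1}(c), the second coordinates of the points of $\mathcal M_M$ lie, modulo $1$, in $O(M^{2/3})$ intervals of length $O(M^{-5/3})$. So all but a proportion $O(M^{-1/3})$ of the $x'$ are ordinary. For these,
\begin{equation}\label{ord}
x'-g\in\mathcal M_M\quad\Longrightarrow\quad|\rho_M(x'+g)|\le M^{-1/6}.
\end{equation}

The upper bounds need two lemmas. The first is a second moment argument for dilations by primes, in the spirit of Alon and Peres \cite{AP}.

\begin{lemma}\label{l5}
Fix $0<\tau<1$. For each $M$, let $E\subset\R^2$ be an axis-parallel square of side $\tau$, and let $\mathcal Q$ be a finite set of odd primes not dividing $K_1K_2$. Suppose that $\#\mathcal Q\to\infty$ and $\sum_{q\in\mathcal Q}1/q\to0$. Then for all but a proportion $o(1)$ of the $x'$ there are $q\in\mathcal Q$, $g\in G'$, $e\in E$ and a peak $r$ of order $q$ such that
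\[
x'-g=r+z,\qquad(Mz_1,M^2z_2)=(ae_1,be_2)/q.
\]
\end{lemma}
\begin{proof}
The point $\xi=(K_1x_1,K_2x_2)$ is uniform modulo $\Z^2$. Let $f$ be the indicator of $E+\Z^2$. For distinct $q,\tilde q\in\mathcal Q$, the covariance of $f(q\xi)$ and $f(\tilde q\xi)$ is $\sum_{k\ne0}\hat f(\tilde qk)\overline{\hat f(qk)}$. Its modulus is at most $\sum_{\|k\|\ge\min\mathcal Q}|\hat f(k)|^2$. This does not depend on the position of $E$, and it tends to zero. By Chebyshev's inequality, with probability $1-o(1)$ some $q\in\mathcal Q$ has $q\xi=(j_1,j_2)+e$, with integers $j_1,j_2$ and $e\in E$.

As $q\nmid K_1K_2$, we can write
\[
\frac{j_1}{qK_1}=\frac{k_1}{K_1}+\frac sq,\qquad\frac{j_2}{qK_2}=\frac{k_2}{K_2}+\frac tq.
\]
Replacing $(k_1,s)$ by $(k_1-K_1,s+q)$ if necessary, we make $s+t$ even. Then $(s/q,t/q)$ is a peak of order $q$ unless $q\mid t$. In that case $K_2x_2\in e_2/q+\Z$. The probability that this happens for some $q\in\mathcal Q$ is at most $\tau\sum1/q=o(1)$.
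\end{proof}

Fix $0<\eps<1/10$. Call $x'$ \emph{unbeaten} if some $g\in G'$ with $\|x'-g\|_M\le M^{1/4}$ has $|\rho_M(x'-g)|\ge(1-\eps)\mu_M(x')$. Let $U'$ be the proportion of unbeaten $x'$, and put $\theta'=18L^2K_1K_2/M^3=18L^2/(ab)$. Define $U''$ and $\theta''$ likewise for the second factor.

\begin{lemma}\label{l6}
Suppose that $D\le M^{0.3}$. Then $U'\le(1+C\eps)\min\{\theta',1\}+o(1)$. If also $D\to\infty$ and $K_1K_2$ has a bounded number of distinct prime factors, then $U'\to0$.
\end{lemma}
\begin{proof}
For the first claim we may suppose that $\theta'\le1$, so that $K_1K_2\le M^3$. The primes in $(\eps L,(3+2\eps)L]$ have product $M^{3+\eps+o(1)}$, and the sum of their reciprocals tends to zero. So those which do not divide $K_1K_2$ form a set $\mathcal Q$ as in Lemma \ref{l5}. By passing to subsequences, we reduce to two cases.

\emph{Case 1: $D/L$ is bounded.} Use Lemma \ref{l5} with $E=[0,\tau]^2$. Then $\|z\|_M\le\tau D/(\eps L)$. Since $\Phi(0,0)=1$, Lemma \ref{l1}(b) shows that for a small fixed $\tau$,
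\[
\mu_M(x')\ge(1-\eps)\big((3+2\eps)L\big)^{-1/2}
\]
for all but a proportion $o(1)$ of the $x'$. If such an $x'$ is unbeaten, Lemma \ref{l1}(b) with $q=1$ shows that $(Mx_1,M^2x_2)$ lies in
\[
\{|\Phi|^2\ge1/((3+C\eps)L)\}+(a\Z\times b\Z).
\]
By Lemma \ref{l2}(b), this set has density at most $(2+o(1))(3+C\eps)^2L^2/(ab)$. This is the required bound.

\emph{Case 2: $\max\mathcal Q=o(D)$.} The rectangle $\{e:(ae_1,be_2)\in\tau D\Sigma\}$ contains a square $E$ of side $\tau$. Lemma \ref{l5} now gives $(Mz_1,M^2z_2)\in(\tau D/q)\Sigma$. Since $D\le M^{0.3}$, Lemma \ref{l1}(b) applies. With Lemma \ref{l2}(c), it gives $\mu_M(x')^2\ge1/(5\tau D)$ for all but a proportion $o(1)$ of the $x'$.

On the other hand, outside a proportion $2\sqrt\tau$, we have $\|x'-g\|_M\ge\sqrt\tau D$ for every $g\in G'$. Then every $g$ with $\|x'-g\|_M\le M^{1/4}$ has $|\rho_M(x'-g)|^2\le C/(\sqrt\tau D)$. For small $\tau$, the two bounds prevent $x'$ from being unbeaten. Thus $\limsup U'\le2\sqrt\tau$ for every small $\tau$, and $U'\to0$.

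For the second claim, apply Case 2 to the primes in $(\sqrt D,2\sqrt D]$ that do not divide $K_1K_2$.
\end{proof}

\noindent
\textit{Proof of the upper bound in Theorem \ref{t1}:} If $D>M^{0.3}$, then (\ref{loc}) is possible only for a proportion $O(M^{-0.05})$ of the $x'$. The same holds for the second factor. So we may assume that Lemma \ref{l6} applies to both factors. Lemma \ref{l4}(a) then gives $\mu_M\ge\frac13M^{-0.15}$ and $\mu_N\ge\frac13N^{-0.15}$.

Let $x',x''$ be ordinary, and suppose that $G$ locates $\pi x$. Since $G=-G$, some maximiser $g$ satisfies (\ref{loc}). Choose $\hat g\in G$ with $|\rho(x-\hat g)|=\mu(x)$. Both $x-g$ and $x-\hat g$ lie in $\mathcal M_M\times\mathcal M_N$. By (\ref{ord}), $|\rho(x+g)|$ and $|\rho(x+\hat g)|$ are at most $(MN)^{-1/6}=o(\mu(x))$. The noise is also $o(\mu(x))$. Hence $|Z(g)|\ge|Z(\hat g)|$ gives $|\rho(x-g)|\ge(1-o(1))\mu(x)$, so both $x'$ and $x''$ are unbeaten. Therefore
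\begin{equation}\label{UU}
P(G)\le U'U''+o(1)\le(1+C\eps)^2\min\{\theta'\theta'',1\}+o(1).
\end{equation}
Since $\theta'\theta''=\nu/\nu^*$ and $\eps$ is arbitrary, the upper bound follows. \qed

\medskip\noindent
\textit{Proof of the lower bound in Theorem \ref{t1}:} It is enough to prove the statement about Grid I. Put $V=(3-4\eps)L$ and $Q=(3-3\eps)L$.

The upper half of $V\Delta$ is $\{0<v<V,\ -2v<u<0\}$. The lower half, translated by $(-a,b)$, is $\{b-V<v<b,\ -a<u<-a+2b-2v\}$. By (\ref{mesh}), these are disjoint subsets of $(-a,0)\times(0,b)$. Hence the translates of $V\Delta$ by $a\Z\times b\Z$ are disjoint. Lemmas \ref{l1}(b) and \ref{l2}(b) now give
\begin{equation}\label{main}
\mu_M(x')\ge(1-o(1))V^{-1/2}
\end{equation}
on a set of $x'$ of proportion $2V^2/(ab)-o(1)=\theta(1-4\eps/3)^2-o(1)$.

From this set discard every $x'$ such that, for some $j\in\{1,2\}$ and some positive integer $h\le3/\eps$, the coordinate $x_j$ is within $3C_0/(\eps M^j)$ of a multiple of $1/(hK_j)$. As $K_j/M^j=O(1/L)$, the proportion discarded is $o(1)$.

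Let $x'$ be a remaining point and $g\in G'$. Write $x'-g=r+z$ as in Lemma \ref{l1}. If $q>Q$ or $\|z\|_M>C_0Q/q$, then $|\rho_M(x'-g)|\le(1+o(1))Q^{-1/2}$. Otherwise there are three possibilities.
\begin{itemize}
\item $q=1$. Then $\|x'-g\|_M\le3C_0L$.
\item $q>1$ and $q\mid\Lambda$. Then $|\rho_M(x'-g)|\le(2^{-1/2}+o(1))\mu_M(x')$ by Lemma \ref{l4}(b).
\item $q=h\varpi$ for a prime $\varpi>\eps L$. Then $h\le3/\eps$, and $\varpi$ divides some $K_j$, $j\in\{1,2\}$. So $g_j+r_j$ is a multiple of $1/(hK_j)$, while $\|z\|_M\le3C_0/\eps$. Such $x'$ have been discarded.
\end{itemize}
In view of (\ref{main}), there is $\lambda<1$, depending only on $\eps$, such that
\begin{equation}\label{gap}
|\rho_M(x'-g)|\le\lambda\mu_M(x')\quad\text{whenever }\|x'-g\|_M>3C_0\log M.
\end{equation}
The same holds in the second factor, for a proportion $(1-4\eps/3)^2-o(1)$ of the $x''$.

We may also assume that $x'$ and $x''$ are ordinary. For every $g\in G$, (\ref{ord}) in the longer direction shows that one of $|\rho(x\pm g)|$ is at most $\max\{M,N\}^{-1/6}$. By (\ref{main}), this and the noise are $o(\mu(x))$. Thus, uniformly in $g$,
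\[
|Z(g)|=|\kappa|\max_\pm|\rho(x\pm g)|+o(\mu(x)).
\]
At a maximiser, after a change of sign, $|\rho(x-g)|\ge(1-o(1))\mu(x)>\lambda\mu(x)$. Now (\ref{gap}) and its counterpart give (\ref{loc}). \qed

\medskip\noindent
\textit{Proof of Theorem \ref{t2}:} Since $M^3N^3/\nu\to\infty$, every subsequence has a further subsequence along which $D\to\infty$ in one of the two factors. As above, we may assume that Lemma \ref{l6} applies to both factors. Its second claim and the first inequality of (\ref{UU}) give $P(G)\to0$. \qed

\section*{Appendix C}
Here $|\cdot|$, applied to a set, denotes Haar probability measure on $\T$ or $\T^2$. A \emph{box} is closed, axis-parallel and centred at $0$. For a constant $T$, let $R_M\subset\T$ be the set of peaks whose order is a prime in $(T\log M,2T\log M]$. Define $R_N$ similarly. Theorem \ref{t3} rests on the following expansion property.

\begin{lemma}\label{l7}
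For every $\sigma>0$ there is $T$ such that the following hold for all large $M,N$, all finite sets $F$ and all boxes $B$ with $|F+B|\ge\sigma$.
\begin{enumerate}[label=(\alph*)]
\item In $\T$, if the half-sides of $B$ are at least $N^{-2}$, then $|F+\frac14B+R_N|\ge1-\sigma$.
\item In $\T^2$, if the half-sides of $B$ are at least $M^{-2},M^{-2},N^{-2},N^{-2}$, then $|F+\frac14B+(R_M\times R_N)|\ge1-\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $r\in R_N$ at random, by first choosing its order $q$ uniformly and then a peak of that order uniformly. The characters of $\T$ are $\chi_k(z)=e^{i\pi k\cdot z}$, $k\in\Gamma$. The mean of $\chi_k$ over the group $q^{-1}\Gamma/\Gamma$ is zero unless $q$ divides both coordinates of $k$. The peaks of order $q$ make up a fraction $1-1/q$ of this group. So, with the same exception, the mean over these peaks has modulus at most $1/(q-1)$.

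The number of available primes is asymptotic to $T\log N/\log(T\log N)$. At most $3\log N/\log(T\log N)$ of them divide a non-zero integer of modulus at most $N^3$. Hence, for large $N$,
\[
|E\chi_k(r)|\le4/T\qquad\text{if }0<\|k\|\le N^3.
\]

Let $\|\cdot\|_B$ be the norm with unit ball $B$, and put $f(w)=\max_{g\in F}(1-4\|w-g\|_B)_+$. Then $f$ vanishes outside $F+\frac14B$, and $f\ge1/2$ on $F+\frac18B$. Since $B$ is covered by $8^4$ translates of $\frac18B$, we have $\int f\ge\sigma_0:=\sigma/(2\cdot8^4)$.

The function $f$ is Lipschitz, with partial derivatives at most $4N^2$ in modulus. So $\sum_{\|k\|>N^3}|\hat f(k)|^2=O(N^{-2})$. By Parseval's identity, $\tilde f(w)=Ef(w-r)$ satisfies
\[
\int\Big(\tilde f-\int f\Big)^2\le16T^{-2}+o(1).
\]
But $\tilde f$ vanishes outside $F+\frac14B+R_N$. The complement of this set therefore has measure at most $(16T^{-2}+o(1))/\sigma_0^2$, which is below $\sigma$ for large $T$.

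For (b), use independent random points of $R_M$ and $R_N$. The bound $4/T$ holds for every non-zero $(k',k'')$ with $\|k'\|\le M^3$ and $\|k''\|\le N^3$. The other frequencies contribute $O(M^{-2}+N^{-2})$, and the rest of the argument is unchanged.
\end{proof}

\noindent
\textit{Proof of Theorem \ref{t3}:} Assume $M\ge N$, and put
\[
L_1=\log M,\qquad L_2=\log N,\qquad\ell=\log MN,\qquad\eta=\ell^{-3}.
\]
Since $|S_x|$ and $|Z|$ are even, we may replace $G$ by $G\cup(-G)$. Let $U$ be the set of $x\in(0,1)^4$ for which \emph{no} $g^*\in G$ satisfies
\begin{equation}\label{H}
\|g^*-x\|\le\eta,\qquad|S_x(g^*)|\ge\max_G|S_x|-2(MN)^{-1/5}.
\end{equation}
This set is open and non-random. If $x\in U$ and (\ref{noise}) holds, then every maximiser satisfies (\ref{fail}). To prove (a), we assume that $U\cap\Omega$ is empty and bound $\#G$ from below.

Fix a closed cube $\Omega_0=\Omega'\times\Omega''\subset\Omega$ with $|\Omega'|=|\Omega''|=\omega>0$. Put $\sigma=\omega^2/8$, and take $T$ from Lemma \ref{l7}. Implied constants may now depend on $\Omega$.

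\medskip\noindent
\textit{Step 1: An exceptional set.} Let $\mathcal L=\{z\in\T^2:|\rho(z)|>\ell^{-2/3}\}$. For $z\in\mathcal L$, apply Lemma \ref{l1}(c) with $Y=|\rho_M(z')|^{-2}$ and with $Y=|\rho_N(z'')|^{-2}$. Since $N\ge\ell^5$, it shows that $z$ is within $\eta$ of a pair of peaks whose orders satisfy $q_1q_2\le C\ell^{4/3}$. There are $O(\ell^4\log\ell)$ such pairs.

The set $H=(R_M\cup\{0\})\times(R_N\cup\{0\})$ has $O(\ell^6)$ points. Doubling preserves Haar measure, so
\[
\mathcal B=\{w:2w\text{ is within }10\eta\text{ of }\mathcal L+H\}
\]
has measure $O(\ell^{10}\eta^4\log\ell)=o(1)$.

\medskip\noindent
\textit{Step 2: Each grid point forces others.} For $j=1,2$ and a large constant $C_1$, define the boxes
\[
E_j=E_j'\times E_j''=\{\|z'\|_M\le C_1L_j\}\times\{\|z''\|_N\le C_1L_j\}.
\]
Their sides are $o(\eta)$. Let $g\in G$. Let $h\in R_M\times\{0\}$ and $j=1$, or let $h\in\{0\}\times R_N$ and $j=2$. We claim that
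\begin{equation}\label{force}
\begin{gathered}
\text{if }x=g+h\in\Omega,\text{ and }2x\text{ and }2x-h\text{ are more than }\eta\text{ from }\mathcal L,\\
\text{then }G\text{ meets }x+E_j.
\end{gathered}
\end{equation}
Indeed, take $x$ as the true parameter, and take $g^*$ from (\ref{H}). By Lemma \ref{l1}(b), $|\rho(x-g)|\ge(1-o(1))(2TL_j)^{-1/2}$. Neither $x+g=2x-h$ nor $x+g^*$ lies in $\mathcal L$. So at both $g$ and $g^*$ the second term of $S_x$ is $O(\ell^{-2/3})=o(L_j^{-1/2})$. Then (\ref{H}) gives $|\rho(x-g^*)|^2\ge1/(3TL_j)$.

Both factors of $\rho$ have modulus at most $1$, so each satisfies this bound. By Lemma \ref{l1}(c), with $C_1$ large enough, $x-g^*\in(r',r'')+E_j$ for peaks $r',r''$ of orders at most $C_1L_j$. These peaks are within $2\eta$ of $\Gamma$, whereas a peak of order $q>1$ is at least $1/q$ from $\Gamma$. Hence both have order $1$, which proves (\ref{force}).

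\medskip\noindent
\textit{Step 3: Density at the scale $E_1$.} Suppose that a box $B$ satisfies $E_1\subset B\subset[-\eta,\eta]^4$ and $|(G+B)\cap\Omega_0|\ge\sigma$. Let $F$ be the set of $g\in G$ for which $g+B$ meets $\Omega_0$. By Lemma \ref{l7}(b), every $w\in\Omega_0$ outside a set of measure $2\sigma$ satisfies $w\notin\mathcal B$ and
\[
w=g+z+(r',r''),\qquad g\in F,\quad z\in\tfrac14B,\quad(r',r'')\in R_M\times R_N.
\]

Take $h=(r',0)$. The point $x=g+h=(w'-z',g'')$ is within $\eta$ of $\Omega_0$, so it lies in $\Omega$. Moreover
\[
2x=2w-2z-(0,2r''),\qquad2x-h=2w-2z-(r',2r''),
\]
and $2r''\in R_N$. Since $w\notin\mathcal B$, (\ref{force}) gives a point $g^*\in G\cap(x+E_1)$.

Next, $g^*+(0,r'')$ is within $2\eta$ of $w$. So (\ref{force}) applies again, to $g^*$ with $h=(0,r'')$. As $E_2\subset E_1$, we obtain $w\in G+\frac14B+2E_1$. Since $|\Omega_0|=8\sigma$,
\[
|(G+\tfrac14B+2E_1)\cap\Omega_0|\ge6\sigma.
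\]
By (\ref{H}), we can start from $B=[-\eta,\eta]^4$ and iterate the map $B\mapsto\frac14B+2E_1$. The iterates converge to $\frac83E_1$. After finitely many steps we reach
\[
|(G+3E_1)\cap\Omega_0|\ge6\sigma.
\]

\noindent
\textit{Step 4: Refinement in the second factor.} By Fubini's theorem, there is a set of $w'\in\Omega'$, of measure at least $4\sigma$, over which the section of $(G+3E_1)\cap\Omega_0$ has measure at least $\sigma$ and that of $\mathcal B$ has measure at most $\sigma$. Fix such a $w'$. Put $J=\lceil\log_4(L_1/L_2)\rceil\le L_1/L_2$, and define
\[
F_k=\{g'':g\in G,\ w'-g'\in3E_1'+kE_2'\},\qquad B_0=3E_1'',\qquad B_{k+1}=\tfrac14B_k+E_2''.
\]
We show by induction that $|(F_k+B_k)\cap\Omega''|\ge\sigma$ for $0\le k\le J$. For $k=0$ this is the choice of $w'$.

Suppose that it holds for some $k<J$. By Lemma \ref{l7}(a), every $w''\in\Omega''$ outside a set of measure $2\sigma$ satisfies $w=(w',w'')\notin\mathcal B$ and $w''\in g''+r+\frac14B_k$, with $r\in R_N$ and $g$ as in the definition of $F_k$. The point $g+(0,r)$ is within $\eta$ of $w$. So (\ref{force}) applies with $j=2$, and it gives $w''\in F_{k+1}+B_{k+1}$. Since $\omega-2\sigma\ge\sigma$, the induction is complete.

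Now $3E_1'+JE_2'\subset4E_1'$ and $B_J\subset5E_2''$. Integrating over $w'$, we get
\[
4\sigma^2\le|G+(4E_1'\times5E_2'')|\le\#G\cdot O\Big(\frac{L_1^2L_2^2}{M^3N^3}\Big).
\]
This proves (a).

For (b), let $U_k$ be the set $U$ for the $k$th grid. By (a), each non-empty open subset of $(0,1)^4$ meets $U_k$ for all large $k$. So each $\bigcup_{k\ge j}U_k$ is open and dense. By Baire's theorem their intersection is a dense $G_\delta$ set, and Lemma \ref{l3} completes the proof. \qed

\section*{Appendix D}
The proof of Theorem \ref{t4} uses the following lemma.

\begin{lemma}\label{l8}
For every $0<\tau<1/10$ there is $\eps>0$ with the following property. Let $G'$ be the first factor of Grid II or of the grid (\ref{fourier}). For large $M$, all $x'$ and all $g\in G'$, we have $\mu_M(x')\ge L^{-1/2}$ and:
\begin{enumerate}[label=(\alph*)]
\item if $|\rho_M(x'-g)|>\tau\mu_M(x')$, then $\|x'-g-r\|_M\le L$ for a peak $r$ of order at most $2\tau^{-2}$;
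\item if $|\rho_M(x'-g)|>0.8\,\mu_M(x')$, then $\|x'-g\|_M\le L$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Grid II, Lemma \ref{l4}(a) gives $\mu_M^2\ge1/(5\eps L)$.

For (\ref{fourier}) we have $a=b=1$, so some grid point has a scaled offset $(u,v)$ with $|v|\le1/2$ and $|u+v|\le1/2$. For $t$ uniform on $[0,1]$, the variance of $\pi(ut+vt^2)$ is
\[
\pi^2\big((u+v)^2/12+v^2/180\big)\le\pi^2/45.
\]
Subtracting the mean phase and using $\cos s\ge1-s^2/2$ gives $|\Phi(u,v)|\ge1-\pi^2/90>0.89$. Hence $\mu_M\ge0.89$ for large $M$.

Write $x'-g=r+z$ as in Lemma \ref{l1}. If $q>L/2$ or $\|z\|_M>L$, then $|\rho_M(x'-g)|\le CL^{-1/2}\le\tau\mu_M(x')$, provided that $\eps$ is small and $M$ is large. Otherwise
\[
|\rho_M(x'-g)|\le\big(q^{-1/2}/0.89+o(1)\big)\mu_M(x'),
\]
by Lemma \ref{l4}(b) for Grid II and by Lemma \ref{l1}(b) for (\ref{fourier}). As $2^{-1/2}/0.89<0.795$, the factor on the right is below $\tau$ when $q>2\tau^{-2}$, and below $0.8$ when $q\ge2$.
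\end{proof}

\noindent
\textit{Proof of Theorem \ref{t4}:} Take $\tau=1/(40p)$, and take $\eps$ from Lemma \ref{l8}. Let $\mathcal P\subset\T^2$ be the finite set of pairs of peaks of orders at most $2\tau^{-2}$, and put $F_p=\mathcal P-\mathcal P$. List the points $\pm x^{(k)}$ as $w_1,\dots,w_{2p}$. As in (\ref{Z}),
\[
Z(g)=\sum_{j=1}^{2p}\kappa_j\rho(w_j-g)+W(g),\qquad\kappa_j\ne0.
\]
Put $\mu^*=\max_j|\kappa_j|\mu(w_j)$. By (\ref{noise}) and Lemma \ref{l8}, $\sup|W|=o(\mu^*)$.

If the $j$th term exceeds $\tau\mu^*$ in modulus at $g\in G$, then Lemma \ref{l8}(a) applies in both factors, and $w_j-g$ is within $o(1)$ of $\mathcal P$. By hypothesis, $w_j-w_k\notin F_p$ for $j\ne k$. So for large $M,N$, at most one term exceeds $\tau\mu^*$ at any $g\in G$.

It follows that $|Z(g)|$ differs from the largest modulus of a term by at most $2p\tau\mu^*=\mu^*/20$. Hence $\max_G|Z|\ge0.95\,\mu^*$, and at any maximiser some term has modulus at least $0.9\,\mu^*$. Lemma \ref{l8}(b), applied to both factors of that term, gives the result. \qed

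\end{document}
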